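\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\K{\mathcal{K}}
\def\cS{\mathcal{S}}
\def\F{\mathrm{F}}
\def\bA{\bar{\mathbf{A}}}
\def\hP{\widehat{\mathbf{P}}}
\def\hD{\widehat{D}}
\def\Lip{C_{\mathrm{Lip}}}
\def\HOSVD{\mathrm{HOSVD}}

\title{Online change point detection in multilayer random dot product graphs:\\ A correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Wang, Li, Madrid Padilla, Yu and Rinaldo on online change point detection in multilayer random dot product graphs with random latent positions. The theorem is false as stated: a rank-one tensor approximation inside the scan statistic is biased, and causes false alarms with probability tending to one. We delete that step and prove the theorem with the original thresholds, signal-to-noise condition and detection delay, rounded up to an integer. The proof takes under two pages, cites only Hoeffding's inequality and needs no spectral assumptions. For the unmodified statistic, we prove a weaker guarantee and show that its larger thresholds and its extra condition on the jump size cannot be avoided.
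\end{abstract}

\section{Introduction}

A multilayer network records several kinds of relationship among one set of units, for instance trade in several commodities among the same countries. When such networks arrive one after another, one wants to learn quickly that their distribution has changed, while seldom raising a false alarm. If the nodes are unlabelled, this must be done without following any edge over time.

\citet{wang2023} model this situation by multilayer random dot product graphs (MRDPGs) whose latent positions are redrawn at each time. Their detector averages the adjacency tensors over a time window, applies a rank-one higher-order singular value decomposition (HOSVD), and passes averages of the resulting entries through a kernel. Their main theorem, Theorem~3, bounds the false alarm probability and the detection delay. Its proof rests on seven lemmas and uses matrix concentration, eigenvector perturbation and covering arguments. All our references are to the arXiv version of June 2024.

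In this paper, we show that the theorem cannot be proved verbatim, because it is false, and that the HOSVD is responsible. Without the HOSVD, the kernel is evaluated at means of independent, identically distributed bounded vectors. The advertised guarantee then follows from Hoeffding's inequality.

\subsection{Related literature}

The argument draws on two lines of work.

\medskip
\noindent\textbf{Network change point analysis.} The MRDPG is due to \citet{jones2020}. For single-layer graphs with random latent positions, \citet{padilla2022} note that all edges have the same mean, and use node-disjoint pairs to obtain independent observations. The latter device goes back to the treatment of $U$-statistics by \citet{hoeffding1963}. We follow \citet{yu2020} in controlling all windows on one event and then examining the split at the true change point. From \citet{wang2023}, the closest work, we take the statistic, the random grid argument, and the comparison of the jump size with the kernel evaluated at the mean. Among later papers, \citet{wang2026a} treat offline detection with latent positions shared over time, and \citet{chen2026} study the average degree, among other statistics, when nodes are misaligned. We know of no earlier correction or second proof of the theorem considered here.

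\medskip
\noindent\textbf{Tensor estimation.} The HOSVD is studied in \citet{delathauwer2000}. Heteroskedastic noise is known to bias the eigenvectors of a Gram matrix \citep{zhang2022,agterberg2024}, and our first counterexample is an instance of this effect. To analyse the unmodified statistic we use the Davis--Kahan theorem in the form of \citet{yu2015}, as do \citet{wang2023}.

\subsection{List of contributions}

Firstly, Theorem~\ref{thm-main} gives the full guarantee claimed by \citet{wang2023}, with two corrections: the HOSVD is deleted and the delay is rounded up. We bound the argument of the kernel, and not its value. One inequality then covers every evaluation point, so no covering argument is needed.

Secondly, Proposition~\ref{prop-false} shows that the original statement fails already for two independent Erd\H{o}s--R\'enyi layers and the Gaussian kernel.

Lastly, Theorem~\ref{thm-hosvd} gives a valid guarantee with the HOSVD retained, and Proposition~\ref{prop-sharp} shows why it has to be weaker.

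\subsection{Notation and organization of the paper}

We write $[n]=\{1,\dots,n\}$, and $\vee$ and $\wedge$ for maximum and minimum. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_\F$. The $n\times n$ all-one matrix is $J=J_n$. For $m\in\R^L$, the tensor $J\otimes m\in\R^{n\times n\times L}$ has every fibre $(i,j,:)$ equal to $m$.

For $\mathbf T\in\R^{n\times n\times L}$ with mode-$v$ matricization $\mathcal M_v(\mathbf T)$, let $\Gamma_v(\mathbf T)=n^{-2}\mathcal M_v(\mathbf T)\mathcal M_v(\mathbf T)^\top$, and let $\Pi_v(\mathbf T)$ be the orthogonal projection onto a leading eigenvector of $\Gamma_v(\mathbf T)$. To form $\HOSVD(\mathbf T)$, multiply $\mathbf T$ by $\Pi_v(\mathbf T)$ along each mode $v\in[3]$ and truncate the entries to $[0,1]$.

Section~\ref{sec-main} contains the model, the procedure and the results. The proofs, and the extension to directed networks, are in the Appendices.

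\section{Online change point analysis with random latent positions}\label{sec-main}

\subsection{The dynamic framework}

Throughout, $n\ge2$ and $\alpha\in(0,1)$. As in \citet[Section~4]{wang2023}, the number of layers $L$ is fixed. Assumptions~\ref{ass-null}--\ref{ass-snr} below are their Assumptions~6--9.

\begin{definition}[Dynamic MRDPG]\label{def-model}
The tensors $\mathbf A(t)\in\{0,1\}^{n\times n\times L}$, $t\ge1$, are generated independently. At time $t$, draw $X_1(t),\dots,X_n(t)$ independently from a distribution $\mathcal F_t$ on $\R^d$. For deterministic matrices $W_{(l)}(t)$, set $\mathbf P_{i,j,l}(t)=X_i(t)^\top W_{(l)}(t)X_j(t)$, which is assumed to lie in $[0,1]$. Given the latent positions, the entries $\mathbf A_{i,j,l}(t)=\mathbf A_{j,i,l}(t)$, $i\le j$, $l\in[L]$, are independent Bernoulli variables with means $\mathbf P_{i,j,l}(t)$.
\end{definition}

Fix a kernel $\K:\R^L\to\R$ and a bandwidth $h>0$. Write $\K_h(x)=h^{-L}\K(x/h)$ and
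\[
p(t)=\E\mathbf P_{1,2,:}(t),\qquad G_t(z)=\E\K_h\{z-\mathbf P_{1,2,:}(t)\},\qquad \widetilde G_t(z)=\K_h\{z-p(t)\}.
\]
Below, $\|\cdot\|_\infty$ is the supremum norm over $z\in[0,1]^L$.

\begin{assumption}[No change point]\label{ass-null}
The parameters $(\mathcal F_t,\{W_{(l)}(t)\}_{l\in[L]})$ do not depend on $t$.
\end{assumption}

\begin{assumption}[One change point]\label{ass-change}
For an integer $\Delta\ge1$, the parameters are constant on $t\le\Delta$ and on $t>\Delta$. For a constant $C_\K>2$, the jump size $\kappa=\|G_\Delta-G_{\Delta+1}\|_\infty$ satisfies
\[
\kappa>C_\K\max_{t\in\{\Delta,\Delta+1\}}\|G_t-\widetilde G_t\|_\infty .
\]
\end{assumption}

We write $\P_\infty$ and $\P_\Delta$ for probabilities under these two assumptions.

\subsection{Online change point detection}

Put
\[
\ell_t=\log\frac{n\vee t}{\alpha},\qquad \rho_t=\sqrt{\frac{(L^2\vee d)\,\ell_t}{n}},\qquad \bA^{s,t}=\frac1{t-s}\sum_{u=s+1}^t\mathbf A(u).
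\]
For each integer $k$ with $1\le|k|<n$, let $\cS_k$ be a largest set of node-disjoint pairs in $\{(i,j)\in[n]^2:j-i=k\}$. Let $S=\sum_k|\cS_k|$ and $\omega_k=|\cS_k|/S$. For a tensor $\mathbf T$, let $\mathbf T_{\cS_k}\in\R^L$ be the mean of $\mathbf T_{i,j,:}$ over $(i,j)\in\cS_k$.

\begin{definition}[Scan statistic and stopping time]\label{def-scan}
Given estimators $\hP^{s,t}$, $0\le s<t$, define for $1\le s<t$
\[
\hD_{s,t}(z)=\sum_k\omega_k\Big\{\K_h\big(z-\hP^{0,s}_{\cS_k}\big)-\K_h\big(z-\hP^{s,t}_{\cS_k}\big)\Big\},\qquad \hD_{s,t}=\max_{z\in\mathcal Z_t}|\hD_{s,t}(z)|.
\]
The grid $\mathcal Z_t$ consists of $M_t=\lceil C_ML^{-L}(tn)^{L/2}\ell_t^{1-L/2}\rceil$ independent uniform points of $[0,1]^L$, where $C_M>0$ is a constant. The stopping time is $\widehat\Delta=\inf\{t\ge2:\hD_{s,t}>\tau_{s,t}\text{ for some }1\le s<t\}$, with
\begin{equation}\label{eq-tau}
\tau_{s,t}=C_\tau h^{-L-1}\rho_t\Big(\frac1{\sqrt s}+\frac1{\sqrt{t-s}}\Big).
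\end{equation}
\end{definition}

The procedure of \citet[Algorithm~3 and Definition~8]{wang2023} is the case $\hP^{s,t}=\HOSVD(\bA^{s,t})$.

\subsection{Theoretical analysis of the procedure}

\begin{assumption}[The kernel function]\label{ass-kernel}
For all $x,y\in\R^L$, $|\K(x)-\K(y)|\le\Lip\|x-y\|$.
\end{assumption}

\begin{assumption}[Signal-to-noise ratio condition]\label{ass-snr}
For a sufficiently large constant $C_{\mathrm{SNR}}$, we have $\kappa\sqrt\Delta>C_{\mathrm{SNR}}h^{-L-1}\rho_\Delta$.
\end{assumption}

\begin{theorem}\label{thm-main}
Let the data follow Definition~\ref{def-model} and let Assumption~\ref{ass-kernel} hold. In Definition~\ref{def-scan}, take $\hP^{s,t}=\bA^{s,t}$ and $C_\tau\ge4\Lip$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass-null}, $\P_\infty\{\widehat\Delta<\infty\}\le\alpha$.
\item[(ii)] Under Assumptions~\ref{ass-change} and~\ref{ass-snr},
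\[
\P_\Delta\bigg\{\Delta<\widehat\Delta\le\Delta+\bigg\lceil\frac{C_\epsilon\,\rho_\Delta^2}{\kappa^2h^{2L+2}}\bigg\rceil\bigg\}\ge1-\alpha .
\]
\end{enumerate}
With $\gamma=1-2/C_\K$ and $g=\sqrt L\,C_M^{-1/L}$, one may take
\begin{equation}\label{eq-const}
C_\epsilon=36(2C_\tau+g\Lip)^2/\gamma^2\qquad\text{and any}\qquad C_{\mathrm{SNR}}\ge\sqrt{C_\epsilon}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app-main}. We now compare the statement with Theorem~3 of \citet{wang2023}.

\medskip
\noindent\textbf{The rates and assumptions.} The thresholds, grid size, signal-to-noise condition and delay are theirs. The delay has to be rounded up, since otherwise the event in (ii) is empty whenever the bound is below one. The constants depend on $L$ only through $g$, and can be chosen free of $L$ if $C_M\ge L^{L/2}$. The proof also works with $L^2$ in place of $L^2\vee d$.

Their theorem has one further hypothesis, their Assumption~2, which we call the \emph{spectral assumption}. Let $\Sigma=\E X_1X_1^\top$, and let $Q$ be the $L\times d^2$ matrix whose rows are the vectorized $W_{(l)}$. It requires that the eigenvalues of $\Sigma$ be at least a constant $C_{\mathrm{gap}}>0$ and have bounded ratios, and likewise for the non-zero singular values of $Q\ne0$. It also requires that $X_1$ be sub-Gaussian and that $\|\Sigma\|/\|\E X_1\|^2$ be bounded. Theorem~\ref{thm-main} needs none of this.

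\medskip
\noindent\textbf{The rank-one approximation.} The HOSVD has a bias that depends on the window length and does not vanish as $n\to\infty$. The thresholds \eqref{eq-tau} do vanish, so two windows of different lengths can set off an alarm.

\begin{proposition}\label{prop-false}
Let $\hP^{s,t}=\HOSVD(\bA^{s,t})$, with the Gaussian kernel and $h=1$. Let $d=1$, $L=2$, $X_i(t)=1$, and $(W_{(1)}(t),W_{(2)}(t))=(1/2,1/4)$ for $t\le3$. For any fixed $\alpha$, $C_\tau$ and $C_M$, we have $\P\{\widehat\Delta\le3\}\to1$ as $n\to\infty$.
\end{proposition}

This model satisfies the spectral assumption. With no change, it contradicts part (i) of the original theorem. If the two layers are exchanged after $\Delta=3$, then $G_t=\widetilde G_t$ and $\kappa$ is a positive constant. Assumptions~\ref{ass-change} and~\ref{ass-snr} then hold for large $n$, so part (ii) fails too. The example also contradicts their Lemma~15. Step~3.3 of its proof transfers an eigenvector bound from the node modes to the layer mode by analogy, and the bound is false there.

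\medskip
\noindent\textbf{The unmodified statistic.} If the HOSVD is kept, our argument gives the following.

\begin{theorem}\label{thm-hosvd}
Let the data follow Definition~\ref{def-model}, let Assumption~\ref{ass-kernel} and the spectral assumption hold, and take $\hP^{s,t}=\HOSVD(\bA^{s,t})$. Replace $\rho_t$ by $(1+\rho_t^2)^{1/2}$ in \eqref{eq-tau}, in Assumption~\ref{ass-snr} and in the delay. There is a constant $C_0$, depending only on $L$, $C_{\mathrm{gap}}$, $\Lip$ and $C_\K$, such that for $n\ge C_0$ and $C_\tau\ge C_0$, conclusion (i) of Theorem~\ref{thm-main} holds. If also $\kappa h^{L+1}\ge C_0/n$, then conclusion (ii) holds.
\end{theorem}

Neither the larger thresholds nor the condition on $\kappa$ can be dispensed with.

\begin{proposition}\label{prop-sharp}
Take $\hP^{s,t}=\HOSVD(\bA^{s,t})$, $\K(x)=x_1$ and $h=1$. Each of the following occurs in a model satisfying the spectral assumption.
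\begin{enumerate}
\item[(a)] There is no change, yet for every sufficiently large fixed $N$ and every fixed $s\ge4N$, we have $\P_\infty\{\hD_{s,s+N}>N^{-1/2}/100\}\to1$ as $n\to\infty$.
\item[(b)] Assumption~\ref{ass-change} holds with $\kappa=1/(2n)$ and arbitrary $\Delta$. Yet for $n\ge32$ and the thresholds of Theorem~\ref{thm-hosvd}, with $C_\tau$ above an absolute constant, $\P_\Delta\{\widehat\Delta=\infty\}\ge1-\alpha/2$.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm-hosvd} is proved in Appendix~\ref{app-hosvd}, and the two propositions in Appendix~\ref{app-examples}.

\section{Conclusions}

When latent positions are redrawn at each time, every off-diagonal fibre of the adjacency tensor has mean $p(t)$, and Assumption~\ref{ass-change} forces this mean to move. The problem is therefore one of detecting a change in an $L$-dimensional mean, and plain averages attain the claimed rates. A change that preserves $p(t)$ falls outside that assumption and would call for other statistics, such as subgraph counts. We have not addressed Theorems~1 and~2 of \citet{wang2023}, which concern a single network and fixed latent positions.

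\appendix
\section*{Appendices}

Appendix~\ref{app-main} contains the whole proof of Theorem~\ref{thm-main} and does not rely on the later appendices.

\section{Proof of Theorem~\ref{thm-main}}\label{app-main}

\subsection{Additional notation}

Call a window $(s,t]$, $0\le s<t$, \emph{homogeneous} if the parameters agree at times $s+1,\dots,t$. For a tensor $\mathbf T$ and $m\in\R^L$, set
\[
R(\mathbf T,m)=\sum_k\omega_k\|\mathbf T_{\cS_k}-m\|.
\]
The function $\K_h$ is Lipschitz with constant $\Lambda=\Lip h^{-L-1}$, and $\sum_k\omega_k=1$. Hence, for all $z$, $m$ and $m'$,
\begin{equation}\label{eq-lip}
\big|\hD_{s,t}(z)-\{\K_h(z-m)-\K_h(z-m')\}\big|\le\Lambda\big\{R(\hP^{0,s},m)+R(\hP^{s,t},m')\big\}.
\end{equation}

\subsection{Auxiliary results}

Hoeffding's inequality \citep[Theorem~1]{hoeffding1963} states that the mean of $r$ independent $[0,1]$-valued variables differs from its expectation by more than $x$ with probability at most $2e^{-2rx^2}$. For the union bounds, note that $n\vee t\ge2$ gives
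\begin{equation}\label{eq-union}
\sum_{t\ge1}4nLt\,e^{-8L\ell_t}\le4L\alpha\sum_{t\ge1}(n\vee t)^{2-8L}\le4L\,2^{4-8L}\alpha\sum_{t\ge1}t^{-2}\le\frac\alpha2 .
\end{equation}

\begin{lemma}\label{lem-mean}
With probability at least $1-\alpha/2$, every homogeneous window satisfies $R(\bA^{s,t},p(t))\le4\rho_t/\sqrt{t-s}$.
\end{lemma}

\begin{proof}
The $n-|k|$ pairs with $j-i=k$ form disjoint paths. Taking alternate edges shows that $|\cS_k|\ge(n-|k|)/2$, so $S\ge n(n-1)/2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq-weights}
\sum_k\frac{\omega_k}{\sqrt{|\cS_k|}}\le\Big(\sum_k\frac{\omega_k}{|\cS_k|}\Big)^{1/2}=\sqrt{\frac{2(n-1)}S}\le\frac2{\sqrt n}.
\end{equation}
The pairs in $\cS_k$ share no node. Thus the vectors $\mathbf A_{i,j,:}(u)$, for $(i,j)\in\cS_k$ and $s<u\le t$, are independent, and each has mean $p(t)$. By Hoeffding's inequality in each of the $L$ coordinates,
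\[
\|\bA^{s,t}_{\cS_k}-p(t)\|\le2L\sqrt{\frac{\ell_t}{(t-s)|\cS_k|}}
\]
except with probability at most $2Le^{-8L\ell_t}$. For each $t$ there are at most $t$ values of $s$ and $2n$ values of $k$. By \eqref{eq-union}, all these bounds hold together with probability at least $1-\alpha/2$. Now sum with weights $\omega_k$ and use \eqref{eq-weights}.
\end{proof}

The next lemma turns such a bound into a detection guarantee. It is stated so as to serve both theorems.

\begin{lemma}\label{lem-detect}
Let Assumption~\ref{ass-kernel} hold. Fix $b\in\{0,1\}$, and use $\sigma_t=(b+\rho_t^2)^{1/2}$ in place of $\rho_t$ in \eqref{eq-tau}, in Assumption~\ref{ass-snr} and in the delay. Let $m(t)\in\R^L$ be deterministic and constant on homogeneous windows. Suppose that the event
\[
\mathcal E=\big\{R(\hP^{s,t},m(t))\le C_1\sigma_t/\sqrt{t-s}\ \text{ for all homogeneous }(s,t]\big\}
\]
has probability at least $1-\alpha/2$, and that $C_\tau\ge C_1\Lip$. Then conclusion (i) of Theorem~\ref{thm-main} holds. If also $\Lambda\|m(t)-p(t)\|\le\gamma\kappa/4$ for all $t$, then conclusion (ii) holds with the constants \eqref{eq-const}.
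\end{lemma}

\begin{proof}
\textbf{Step 1: false alarms.} Since $\sigma_s\le\sigma_t$, \eqref{eq-lip} shows that on $\mathcal E$,
\begin{equation}\label{eq-approx}
\big|\hD_{s,t}(z)-\K_h\{z-m(s)\}+\K_h\{z-m(t)\}\big|\le\tau_{s,t}
\end{equation}
for all $z$, whenever $(0,s]$ and $(s,t]$ are homogeneous. If $(0,t]$ is homogeneous, the two kernel terms cancel and no alarm is raised at $t$. This proves (i). Under Assumption~\ref{ass-change}, it also gives $\widehat\Delta>\Delta$ on $\mathcal E$.

\medskip\noindent
\textbf{Step 2: the signal.} Let $\psi(z)=\K_h\{z-m(\Delta)\}-\K_h\{z-m(\Delta+1)\}$, and let $z^*$ maximize $|\psi|$ on $[0,1]^L$. Assumption~\ref{ass-change} gives $\|\widetilde G_\Delta-\widetilde G_{\Delta+1}\|_\infty\ge\kappa-2\kappa/C_\K=\gamma\kappa$. Hence $|\psi(z^*)|\ge\gamma\kappa/2$.

Put $N=\lceil C_\epsilon\sigma_\Delta^2/(\kappa h^{L+1})^2\rceil$ and $t=\Delta+N$. Assumption~\ref{ass-snr} gives $N\le\Delta$. Therefore $\ell_t\le\ell_\Delta+\log2\le2\ell_\Delta$, and
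\begin{equation}\label{eq-N}
h^{-L-1}\sigma_t/\sqrt N\le\kappa\sqrt{2/C_\epsilon}.
\end{equation}

\noindent
\textbf{Step 3: the grid.} Let $a=C_M^{-1/L}L\sqrt{\ell_t/(nt)}$, so that $M_ta^L\ge\ell_t$. Fix a cube of side $a\wedge1$ inside $[0,1]^L$ that contains $z^*$. If $a\ge1$, the grid $\mathcal Z_t$ always meets the cube. Otherwise it misses the cube with probability $(1-a^L)^{M_t}\le e^{-\ell_t}\le\alpha/2$. So, with probability at least $1-\alpha$, the event $\mathcal E$ holds and some $z\in\mathcal Z_t$ has $\|z-z^*\|\le\sqrt L\,a\le g\sigma_t/\sqrt N$. As $\psi$ is $2\Lambda$-Lipschitz, \eqref{eq-approx} and \eqref{eq-N} then give
\begin{align*}
\hD_{\Delta,t}-\tau_{\Delta,t}&\ge|\psi(z^*)|-2\Lambda\|z-z^*\|-2\tau_{\Delta,t}\\
&\ge\frac{\gamma\kappa}2-2(g\Lip+2C_\tau)\frac{h^{-L-1}\sigma_t}{\sqrt N}\ge\Big(\frac12-\frac{\sqrt2}3\Big)\gamma\kappa>0 .
\end{align*}
Thus $\Delta<\widehat\Delta\le\Delta+N$.
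\end{proof}

\subsection{Proof of Theorem~\ref{thm-main}}

By Lemma~\ref{lem-mean}, Lemma~\ref{lem-detect} applies with $b=0$, $m(t)=p(t)$ and $C_1=4$. \qed

\section{Proof of Theorem~\ref{thm-hosvd}}\label{app-hosvd}

\subsection{Auxiliary results}

Here $\sigma_t=(1+\rho_t^2)^{1/2}$. The sets $\cS_k$ are disjoint and $S\ge n^2/4$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq-frob}
R(\mathbf T,m)\le\frac1S\sum_k\sum_{(i,j)\in\cS_k}\|\mathbf T_{i,j,:}-m\|\le\frac2n\|\mathbf T-J\otimes m\|_\F .
\end{equation}
We use the following case of \citet[Theorem~2]{yu2015}. Let $\Gamma$ and $\Gamma'$ be symmetric matrices, and let the two largest eigenvalues of $\Gamma$ differ by $\delta>0$. Then the projections onto leading eigenvectors of the two matrices satisfy
\begin{equation}\label{eq-dk}
\|\Pi'-\Pi\|\le2\|\Gamma'-\Gamma\|/\delta .
\end{equation}

\begin{lemma}\label{lem-noise}
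With probability at least $1-\alpha/2$, every window, homogeneous or not, satisfies $\|\bA^{s,t}-\E\bA^{s,t}\|_\F\le4\sqrt L\,n\sigma_t/\sqrt{t-s}$.
\end{lemma}

\begin{proof}
Let $\mathbf Z=\sqrt{t-s}\,(\bA^{s,t}-\E\bA^{s,t})$. Hoeffding's inequality gives $\P\{\mathbf Z_{i,j,l}^2>x\}\le2e^{-2x}$, so $\E\exp(\mathbf Z_{i,j,l}^2)\le3$. Split the pairs $i\le j$ into $n$ classes according to $i+j$ modulo $n$. Each class consists of at most $n$ node-disjoint pairs. By independence and Markov's inequality, the sum of $\mathbf Z_{i,j,l}^2$ over one class in one layer exceeds $2n+8L\ell_t$ with probability at most $3^ne^{-2n-8L\ell_t}\le e^{-8L\ell_t}$. By \eqref{eq-union}, with probability at least $1-\alpha/2$ this happens for no class, layer or window. Then $\|\mathbf Z\|_\F^2\le2nL(2n+8L\ell_t)\le16Ln^2\sigma_t^2$.
\end{proof}

\begin{lemma}\label{lem-stable}
Let $p,q\in[0,1]^L$, with $\|p\|\ge c>0$ and $n\ge8L/c^2$. Let $\mathbf M$ have fibres $\mathbf M_{i,j,:}=p$ for $i\ne j$ and $\mathbf M_{i,i,:}=q$. There is a vector $m=m(n,p,q)$ such that $\|m-p\|\le(4L/c+\sqrt L)/n$ and
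\[
\|\HOSVD(\mathbf B)-J\otimes m\|_\F\le(1+96L/c^2)\|\mathbf B-\mathbf M\|_\F\qquad\text{for all }\mathbf B\in[0,1]^{n\times n\times L}.
\]
If $L=1$, then $m=p+(q-p)/n$.
\end{lemma}

\begin{proof}
Put $r=q-p$ and $\bar p=p+r/n$. Then $\|r\|^2\le L$, and $\bar p\ge p/2$ coordinatewise. The matrix $\Gamma_1(\mathbf M)=\Gamma_2(\mathbf M)=n^{-2}\sum_l(p_lJ+r_lI)^2$ has eigenvalue $\|\bar p\|^2$ on constant vectors and $\|r\|^2/n^2$ on their orthogonal complement. Also,
\[
\Gamma_3(\mathbf M)=\bar p\bar p^\top+n^{-1}(1-n^{-1})rr^\top .
\]
Each of these matrices therefore has leading eigengap at least $c^2/4-L/n\ge c^2/8$. (If $L=1$, then $\Pi_3=1$ always, and no gap is needed in that mode.) It follows that $\HOSVD(\mathbf M)=J\otimes m$, where $m$ is the truncation of $\Pi_3(\mathbf M)\bar p$. Applying \eqref{eq-dk} to $\bar p\bar p^\top$ and $\Gamma_3(\mathbf M)$ gives
\[
\|m-p\|\le\|\Pi_3(\mathbf M)\bar p-\bar p\|+\|\bar p-p\|\le\frac{2L}{n\|\bar p\|}+\frac{\sqrt L}n\le\frac{4L/c+\sqrt L}{n}.
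\]
Both $\mathbf B$ and $\mathbf M$ have Frobenius norm at most $n\sqrt L$. So $\|\Gamma_v(\mathbf B)-\Gamma_v(\mathbf M)\|\le2\sqrt L\,\|\mathbf B-\mathbf M\|_\F/n$, and \eqref{eq-dk} gives
\[
\|\Pi_v(\mathbf B)-\Pi_v(\mathbf M)\|\,\|\mathbf M\|_\F\le32Lc^{-2}\|\mathbf B-\mathbf M\|_\F .
\]
In the product defining $\HOSVD(\mathbf B)$, replace first the tensor and then the three projections, one at a time, by their counterparts for $\mathbf M$. Projection and truncation do not increase distances, so the four errors add up to at most the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-hosvd}}

At each time, since $\mathbf P_{1,2,l}\in[0,1]$, the spectral assumption gives
\[
\sqrt L\,\|p\|\ge\sum_l\E\mathbf P_{1,2,l}\ge\sum_l\E\mathbf P_{1,2,l}^2=\sum_l\|\Sigma^{1/2}W_{(l)}\Sigma^{1/2}\|_\F^2\ge C_{\mathrm{gap}}^2\|Q\|_\F^2\ge C_{\mathrm{gap}}^4 .
\]
Let $c=C_{\mathrm{gap}}^4/\sqrt L$ and suppose that $n\ge8L/c^2$. On a homogeneous window, Lemma~\ref{lem-stable} applies to $\mathbf M=\E\bA^{s,t}$, with $p=p(t)$ and $q=\E\mathbf P_{1,1,:}(t)$. Call the resulting vector $m(t)$. By \eqref{eq-frob} and Lemmas~\ref{lem-noise} and~\ref{lem-stable}, the event $\mathcal E$ of Lemma~\ref{lem-detect} has probability at least $1-\alpha/2$, with $b=1$ and $C_1=8\sqrt L\,(1+96L/c^2)$. The other hypotheses of that lemma hold once
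\[
C_0\ge\max\big\{8L/c^2,\ C_1\Lip,\ 4\Lip(4L/c+\sqrt L)/\gamma\big\}.
\]
This completes the proof. \qed

\section{Proofs of Propositions~\ref{prop-false} and~\ref{prop-sharp}}\label{app-examples}

\begin{proof}[Proof of Proposition~\ref{prop-false}]
Let $p=(1/2,1/4)^\top$, and let $\mathbf B$ be the average over a window of length $N\in\{1,2\}$ inside $(0,3]$. Its layers are $p_lJ+Z_l$, where $Z_l$ is symmetric with independent centred entries in $[-1,1]$ on and above the diagonal. Terms with four distinct indices contribute nothing to $\E\operatorname{tr}Z_l^4$. Hence $\E\|Z_l\|^4\le6n^3$ and $\|Z_l\|=o_\P(n)$. This and the law of large numbers give, in operator norm,
\[
\Gamma_1(\mathbf B)=\Gamma_2(\mathbf B)=\|p\|^2J/n+o_\P(1),\qquad\Gamma_3(\mathbf B)=pp^\top+V/N+o_\P(1),
\]
where $V=\operatorname{diag}(1/4,3/16)$. The matrix $pp^\top+V/N$ has positive entries. Its leading eigenvalue is therefore simple, with a unit eigenvector $w_N$ whose entries are positive. By \eqref{eq-dk}, the three projections are within $o_\P(1)$ of $J/n$, $J/n$ and $w_Nw_N^\top$. The layer means of $\mathbf B$ tend to $p$, and $m_N=w_Nw_N^\top p$ lies in $(0,1)^2$. Thus $\|\HOSVD(\mathbf B)-J\otimes m_N\|_\F=o_\P(n)$, and \eqref{eq-frob} gives $R(\HOSVD(\mathbf B),m_N)=o_\P(1)$.

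If $w_1=w_2$, subtracting the two eigenvalue equations would make $w_1$ an eigenvector of $V$. This is impossible, because the eigenvectors of $V$ lie on the coordinate axes. So $m_1\ne m_2$. By \eqref{eq-lip}, $\hD_{2,3}(z)$ converges in probability, uniformly in $z$, to $\K(z-m_2)-\K(z-m_1)$. For the Gaussian kernel, this limit exceeds a positive constant on a neighbourhood of $m_2$. Since $M_3\to\infty$, the grid meets that neighbourhood with probability tending to one. Finally, $\tau_{2,3}\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-sharp}]
In both parts, $d=2$ and the latent positions are uniform on the standard basis $\{e_1,e_2\}$. Then $\Sigma=I_2/2$ and $\|\E X_1\|^2=1/2$, and the spectral assumption holds for the weights below.

\medskip\noindent
\textbf{Part (a).} Let $L=2$, $W_{(1)}=J_2$ and $W_{(2)}=e_1e_1^\top$, so that $p=(1,1/4)^\top$. In a window of length $N$, give node $i$ the type $\xi^i\in\{\pm1\}^N$, with $\xi^i_u=1$ when its position at the $u$th time is $e_1$. The averaged tensor has entries $k_l(\xi^i,\xi^j)$, where
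\[
k_1=1,\qquad k_2(\xi,\xi')=\frac1{4N}\sum_{u=1}^N(1+\xi_u)(1+\xi'_u).
\]
For a distribution $\nu$ on the types, let $T_l$ be the operator on $L^2(\nu)$ with kernel $k_l$. Let $f$ be a unit leading eigenfunction of $T_1^2+T_2^2$, and put $\beta=(\langle f,T_lf\rangle)_{l=1,2}$. Let $w$ be a unit leading eigenvector of $H=(\E_{\nu\times\nu}k_lk_{l'})_{l,l'}$. When $\nu$ is the empirical distribution of the types, the HOSVD before truncation has fibres $f(\xi^i)f(\xi^j)ww^\top\beta$.

We evaluate these objects at the uniform distribution. Let $\varepsilon=N^{-1/2}$ and $\eta(\xi)=\varepsilon\sum_u\xi_u$. The functions $1,\xi_1,\dots,\xi_N$ are orthonormal. Writing $a\otimes b$ for the operator with kernel $a(\xi)b(\xi')$, we have in operator norm
\begin{align*}
T_2&=\tfrac14\{1\otimes1+\varepsilon(1\otimes\eta+\eta\otimes1)\}+O(\varepsilon^2),\\
T_1^2+T_2^2&=\tfrac{17}{16}(1+\varepsilon\eta/17)\otimes(1+\varepsilon\eta/17)+O(\varepsilon^2),
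\end{align*}
and $H=pp^\top+O(\varepsilon^2)$. For large $N$ both leading eigenvalues are simple. By \eqref{eq-dk}, up to sign, $f=1+\varepsilon\eta/17+O(\varepsilon^2)$ in $L^2$. Hence $\beta=p+O(\varepsilon^2)$, and \eqref{eq-dk} also gives $ww^\top\beta=p+O(\varepsilon^2)$. Before truncation, the first layer is therefore $1+\varepsilon\{\eta(\xi)+\eta(\xi')\}/17+O(\varepsilon^2)$ in $L^2(\nu\times\nu)$. Truncation is $1$-Lipschitz, $\eta$ is symmetric and $|\varepsilon\eta|\le1$. So the truncated first layer has mean
\[
\mu_N=1-\frac\varepsilon{34}\E|\eta(\xi)+\eta(\xi')|+O(\varepsilon^2)=1-\frac{1+o(1)}{17\sqrt{\pi N}},\qquad N\to\infty,
\]
by the central limit theorem and $\E\eta^2=1$.

Now fix a large $N$ and let $n\to\infty$. The empirical distribution on the finite set of types tends to the uniform one, and simple eigenprojections are continuous. The first layer of $\hP$ is thus uniformly within $o_\P(1)$ of a fixed $[0,1]$-valued function of $(\xi^i,\xi^j)$ with mean $\mu_N$. The average of this function over $\cS_k$ has variance at most $1/|\cS_k|$. By \eqref{eq-weights}, the first coordinate of $\sum_k\omega_k\hP_{\cS_k}$ tends to $\mu_N$ in probability. For our kernel, $\hD_{s,s+N}$ therefore tends to $|\mu_s-\mu_N|$. When $s\ge4N$, this is at least $\{1-o(1)\}/(34\sqrt{\pi N})$, which exceeds $N^{-1/2}/100$ for large $N$.

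\medskip\noindent
\textbf{Part (b).} Let $L=1$ and $a=1/2+1/(2n)$. Take $W_{(1)}=I_2$ up to time $\Delta$ and $W_{(1)}=aJ_2$ afterwards. The off-diagonal and diagonal means $(p,q)$ change from $(1/2,1)$ to $(a,a)$. The kernel is linear, so $G_t=\widetilde G_t$ and $\kappa=1/(2n)$.

In every window, including those that straddle $\Delta$, the tensor $\E\bA^{s,t}$ has the form in Lemma~\ref{lem-stable}, with $p\ge1/2$ and $p+(q-p)/n=a$. Apply that lemma with $c=1/2$, together with Lemma~\ref{lem-noise} and \eqref{eq-frob}. With probability at least $1-\alpha/2$, all windows satisfy $R(\hP^{s,t},a)\le C_1\sigma_t/\sqrt{t-s}$, where $C_1$ is an absolute constant. By \eqref{eq-lip} with $m=m'=a$, no alarm is ever raised if $C_\tau\ge C_1$.
\end{proof}

\section{Directed multilayer networks}

\citet[Appendix~D]{wang2023} also consider bipartite networks with $n_1$ head nodes and $n_2$ tail nodes, all with independent latent positions. There the sets $\cS_k$ are the $n_1+n_2-1$ full diagonals of $[n_1]\times[n_2]$. The symbol $n$ becomes $n_1\vee n_2$ in $\ell_t$, and $n_1\wedge n_2$ elsewhere in $\rho_t$ and $M_t$.

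Theorem~\ref{thm-main} holds in this setting too, for $n_1\vee n_2\ge2$. The pairs in each diagonal are again node-disjoint, and \eqref{eq-union} holds with $n_1\vee n_2$ in place of $n$. Since $S=n_1n_2$, the left side of \eqref{eq-weights} is at most $\sqrt{2/(n_1\wedge n_2)}$. The rest of Appendix~\ref{app-main} is unchanged.

\end{document}
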